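# Sequential Transfer in Multi-armed Bandits with Short Episodes and Linearly Dependent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner faces a sequence of $K$-armed bandits drawn from $m$ unknown models. Azar, Lazaric and Brunskill (2013) estimate the models from $3K$ pulls per task, provided that their mean vectors are linearly independent. We assume only that every two models differ by $\gamma$ on some unknown arm, and we estimate them with a number of pulls per task that does not depend on $K$. For every fixed $\epsilon>0$, about $m^{\epsilon}/\gamma^2$ pulls per task and polynomially many tasks suffice. The best previous polynomial guarantee used about $m^2/\gamma^2$ pulls. With $m^{O(\log\log m)}$ in place of the polynomial, $\mathrm{polylog}(m)/\gamma^2$ pulls suffice, which is optimal up to logarithmic factors. The number of tasks is nearly linear in $K$, and the algorithm runs in time polynomial in the amount of data.

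## 1 Introduction

A learner that meets the same few bandit problems repeatedly can reduce its regret by learning what these problems are. Azar et al. (2013) formalized this as *sequential transfer*: tasks are drawn independently from a finite set of models, and the identity of a task is never revealed. Their main result (their Thm. 2) shows that the robust tensor power method (*RTP*) recovers the mean vectors after $j$ tasks with Euclidean error
$$C(\Theta)\,K^{2.5}m^2\sqrt{\log(K/\delta)/j}.\tag{1}$$
The means must be linearly independent, the factor $C(\Theta)$ diverges as they approach dependence, and each task must include three pulls of every arm.

A weaker requirement is that every two models differ by $\gamma$ on at least one arm. If episodes last about $K/\gamma^2$ steps, the tasks can then be clustered (Brunskill and Li, 2013). Kwon et al. (2022, App. C.2) reduced the episode length needed for polynomial sample complexity to $\widetilde O(m^2/\gamma^2)$. At both lengths, an episode is long enough to recognize its model.

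We show that the models can be learned from episodes far too short for this. The key step is an unbiased estimate of the indicator of a model, up to a negligible error, that reads few arms and has moderate range (Sec. 3). We use it to cancel the models found so far and search for the others (Sec. 4.1). This gives our main result, a counterpart of (1) without linear independence or spectral constants (Sec. 4.2). We then prove a lower bound on the episode length (Sec. 4.3) and a regret bound (Sec. 4.4). Proofs are in Secs. B–D, and Sec. E discusses earlier work and the ideas we take from it.

## 2 Preliminaries

Each model $\theta\in\Theta$ has $K$ arms with rewards in $[0,1]$ and mean vector $\mu(\theta)$. In episode $j$ a task $\bar\theta^j$ is drawn independently from a distribution $\rho$ on $\Theta$, and the learner makes $n$ pulls. Rewards are independent given the task. We write $i_*(\theta)$ and $\mu_*(\theta)$ for the best arm and its mean. The arm gap is $\Delta_i(\theta)=\mu_*(\theta)-\mu_i(\theta)$, and the model gap is $\Gamma_i(\theta,\theta')=|\mu_i(\theta)-\mu_i(\theta')|$. The regret $\mathcal R_J$ is the sum of the arm gaps over all pulls in $J$ episodes.

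**Assumption 1.** *The learner knows $m\ge4$, $\gamma\in(0,1]$ and $\rho_{\min}>0$ such that $|\Theta|\le m$, $\rho(\theta)\ge\rho_{\min}$ for all $\theta$, and $\|\mu(\theta)-\mu(\theta')\|_\infty\ge\gamma$ for all $\theta\neq\theta'$.*

For estimation we replace each reward $X$ by a Bernoulli$(X)$ bit. The observations then depend on a model only through its mean vector, and we identify the two.

A function $f:[0,1]^K\to\mathbb R$ is a **probe** of *length* $\ell$ and *weight* $V$ if some randomized procedure, run on a bandit with means $x$, makes at most $\ell$ pulls and returns a number in $[-V,V]$ with expectation $f(x)$. We use three facts.

- In a product of probes, lengths add and weights multiply: run the factors on separate pulls.
- In a signed sum of probes, the length is the largest length and the weights add: run one summand, chosen with probability proportional to its weight, and rescale.
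- Running $f$ in $k$ fresh tasks estimates $\langle f\rangle:=\sum_\theta\rho(\theta)f(\mu(\theta))$ within $V\sqrt{2\ln(2/\delta)/k}$ with probability $1-\delta$, by Hoeffding's inequality.

The basic probe is the **window** $\omega_{u,I,a}$, for an arm $u$, an interval $I$ and $a>0$. It pulls $u$ exactly $\lceil2a^{-2}\ln(2/\eta)\rceil$ times and returns 1 if the empirical mean is within $a/2$ of $I$, and 0 otherwise. Here $\eta\in(0,1)$ is a parameter. By Hoeffding's inequality,
$$\omega_{u,I,a}(x)\ge1-\eta\ \text{ if }x_u\in I,\qquad \omega_{u,I,a}(x)\le\eta\ \text{ if }\mathrm{dist}(x_u,I)\ge a.\tag{2}$$

Let $\lambda=\log_2m$. An integer $R$ with $1\le R\le\lceil\log_2\lambda\rceil$ sets the trade-off between pulls and tasks. We put
$$q_k=\max\{m^{2^{-k}},\lambda\},\qquad N=m^{9R},\qquad D=\lceil\lambda\rceil+2,\qquad h=\frac{\gamma}{2(D+1)}.$$

## 3 Isolating a Model in a Known Set

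We first suppose that the models are known approximately. Consider the models $0,e_1,\dots,e_{m-1}$, where $e_i$ is the $i$-th unit vector. Deciding whether the current task is $0$ takes order $m$ pulls. Yet its indicator on this set is $1-\sum_{i<m}x_i$, a probe of length one and weight $m$. A similar exchange of length for weight is possible for every separated set.

**Theorem 1.** *Let $Y\subset[0,1]^K$ consist of at most $m$ points at pairwise sup-distance at least $\gamma/2$, and let $y\in Y$. There is a probe $g_y$ of weight $N$ and length $O(q_R\lambda^4\gamma^{-2}\log(2/\eta))$ such that*
$$\big|g_y(x')-\mathbf 1\{x=y\}\big|\le N^2\eta\qquad\text{whenever }x\in Y\text{ and }\|x'-x\|_\infty\le h/4 .$$
*It can be constructed in expected time polynomial in $N$ and $K$.*

**Remark (proof).** The indicator of $y$ is a product of at most $m-1$ threshold tests. Inclusion–exclusion rewrites a product of $w$ tests as a signed sum of products of roughly $\sqrt w$ tests. Each branching has at most $w$ choices and divides the number of relevant points by about $\sqrt w$, so there are only $\mathrm{poly}(m)$ terms, whatever $w$ is. We repeat this $R$ times. A test is unreliable on means near its threshold, and we control this by drawing the thresholds from a geometric distribution.

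For binary means, the construction gives a combinatorial statement.

**Corollary 1.** *If $Y\subseteq\{0,1\}^K$, $|Y|\le m$ and $y\in Y$, then the indicator of $y$ agrees on $Y$ with an integer polynomial of degree at most $\log_2m$ whose coefficients have absolute sum $m^{O(\log\log m)}$.*

**Remark (comparison with earlier constructions).** Partial identification (Wigderson and Yehudayoff, 2012) gives $m^{O(\log m)}$ at logarithmic degree. For $y=0$ such a polynomial is an inclusion–exclusion formula, for which Goaoc et al. (2015) obtain $m^{O(\log^2K)}$ terms.

## 4 Online Transfer with Unknown Separated Models

### 4.1 The *Sieve* Algorithm

*Sieve* (Fig. 1) maintains a list $Y$ of coarse estimates. From the probes of Thm. 1 it builds the **detectors**
$$\Phi_0=\Big(1-\sum_{y\in Y}g_y\Big)^2,\qquad \Phi_{y,u}=g_y^2\cdot\big(1-\omega_{u,[y_u-\gamma/4,\,y_u+\gamma/4],\,\gamma/2}\big)\quad(y\in Y,\ u\le K).$$
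All detectors are nonnegative and nearly vanish on the models already found. At each missing model, at least one of them is bounded away from zero.

A **box** $Q$ is a list of constraints $(u,I)$, each meaning $x_u\in I$. We write $Q\wedge(u,I)$ for $Q$ with one more constraint, and $Q^+$ for $Q$ with every interval widened by $b$ on both sides. The probe $\omega_Q$ is the product of $\omega_{u,I,b}$ over the constraints of $Q$. We divide $[0,1]$ into $\lceil1/b\rceil$ *cells* of length at most $b$. The parameters are
$$\alpha=\frac{\rho_{\min}}{64m^3},\qquad \eta=\frac{\alpha}{4N^3},\qquad H=\lfloor\lambda\rfloor+1,\qquad b=\frac{h}{8H+8}.$$

> **Discovery.** Start with $Y=\emptyset$. Every estimate below uses fresh tasks and has accuracy $\alpha/8$.
>
> 1. Build the detectors of $Y$. Reset a first-in-first-out queue to contain only the *root*, the box with no constraints.
> 2. Take the next box $Q$. Estimate $\langle\Phi\,\omega_Q\rangle$ for every detector, and fix the detector $\Phi$ with the largest estimate. If $Q$ is the root and this estimate is below $\alpha$, go to Refinement.
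> 3. For every arm $u$ and cell $I$, *mark* $(u,I)$ if the estimate of $\langle\Phi\,\omega_{Q\wedge(u,I)}\rangle$ is at least $\alpha/2$.
> 4. If some arm $u$ has marked cells $I_1,I_2$ more than $2Hb$ apart, enqueue $(Q\wedge(u,I_1))^+$ and $(Q\wedge(u,I_2))^+$ for one such choice, and go to step 2. Otherwise add to $Y$ a point whose every coordinate lies in a marked cell of its arm, and go to step 1.
>
> **Refinement.** Let $g=(g_y)_{y\in Y}$.
>
> 5. Split the remaining tasks evenly among the entries of the matrices $M[f]=\langle f\,gg^{\mathsf T}\rangle$, for $f\in\{1,x_1,\dots,x_K\}\cup\{g_y:y\in Y\}$. Call the symmetrized estimates $\widehat M[f]$.
> 6. For each $y\in Y$, let $v$ maximize $v^{\mathsf T}\widehat M[g_y]v\,/\,v^{\mathsf T}\widehat M[1]v$. Output the vector with coordinates $v^{\mathsf T}\widehat M[x_i]v\,/\,v^{\mathsf T}\widehat M[1]v$.

*Figure 1: The Sieve algorithm.*

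The arms pulled in a task depend on earlier tasks, but not on the rewards of the current one.

### 4.2 Sample Complexity of *Sieve*

The following theorem is our main result.

**Theorem 2.** *There is a universal constant $C$ such that the following holds under Assumption 1, for every $1\le R\le\lceil\log_2\log_2m\rceil$ and $\delta\in(0,1)$. Sieve makes at most*
$$L=\frac{C\,(m^{2^{-R}}+\log m)\,\log^4m\,\log(m^R/\rho_{\min})}{\gamma^2}$$
*pulls per task. If $n\ge L$ and it is run on*
$$j\ \ge\ \frac{m^{CR}\,K\log\big(2K/(\gamma\delta)\big)}{\gamma\,\rho_{\min}^2}\tag{3}$$
*tasks, then with probability at least $1-\delta$ it returns exactly $|\Theta|$ vectors, which can be indexed by $\Theta$ so that*
$$\max_{\theta}\|\widehat\mu^j(\theta)-\mu(\theta)\|_\infty\ \le\ \varepsilon^j:=\frac{m^{CR}}{\rho_{\min}}\sqrt{\frac{K\log(2K/\delta)}{j}}.$$
*Its expected running time is polynomial in $j$ and $L$.*

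**Remark (comparison with the previous bounds).** The choices $R=\lceil\log_2(1/\epsilon)\rceil$ and $R=\lceil\log_2\log_2m\rceil$ give the last two rows below. We take $\rho_{\min}\ge1/\mathrm{poly}(m)$.

| | Condition | Pulls per task | Dependence of the number of tasks on $m$ |
|---|---|---|---|
| Azar et al. (2013) | linear independence | $3K$ | $\mathrm{poly}(m)$ times spectral factors |
| Kwon et al. (2022) | separation | $\widetilde O(m^2/\gamma^2)$ | $\mathrm{poly}(m)$ |
| Thm. 2 | separation | $\widetilde O(m^\epsilon/\gamma^2)$ | $m^{O(\log(2/\epsilon))}$ |
| Thm. 2 | separation | $\mathrm{polylog}(m)/\gamma^2$ | $m^{O(\log\log m)}$ |

In Euclidean norm, our error grows as $K$ where (1) grows as $K^{2.5}$. The threshold (3) grows as $K$ where that of Azar et al. grows as $K^6$. A linear dependence is unavoidable when $L$ does not depend on $K$, since every arm must be pulled.

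The gain can be exponential even for independent means. Let $K=m$, and let model $k$ have mean 1 on those of the arms $k,k+1,k+3$ that exist, and mean 0 elsewhere. The matrix of means is unit triangular, and $\gamma=1$. Let $z\approx-0.68$ solve $1+z+z^3=0$. The vector $(z^i)_{i\le m}$ has inner product $O(|z|^m)$ with every model. Hence the smallest eigenvalue $\sigma_{\min}$ of $\sum_\theta\rho(\theta)\mu(\theta)\mu(\theta)^{\mathsf T}$ is exponentially small, and $C(\Theta)=\Omega(1/\sigma_{\min})$ is exponentially large.

**Remark (limitations).** At polylogarithmic episode length, our number of tasks is slightly superpolynomial in $m$. Also, *RTP* has the better power of $m$ when the means are well conditioned, and it uses fewer pulls when $3K<L$. We have not optimized constants or logarithms.

### 4.3 Lower Bound on the Episode Length

**Theorem 3.** *For infinitely many $m$, and for all $K\ge2\log_2m$ and $\gamma\in(0,1]$, there are two $\gamma$-separated sets of $m$ equally likely Bernoulli models with the following property. If $n\le\beta\log_2(m)/\gamma^2$, then any learner that attains sup-norm error below $\gamma/2$ with probability at least $2/3$ on both sets needs*
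$$j\ \ge\ \tfrac13\,m^{\frac1{20}\log_2\frac1{80\beta}-3}$$
*tasks. This holds even if it chooses its pulls adaptively within each task.*

Thus $\mathrm{poly}(m)$ tasks require $n=\Omega(\log m/\gamma^2)$, and $m^{O(\log\log m)}$ tasks require $n\ge1/(\gamma^2\,\mathrm{polylog}\,m)$. The episode length in the last row of the table is therefore optimal up to logarithmic factors, for $K$ and $1/\gamma$ polynomial in $m$.

### 4.4 Regret Analysis

Suppose that each model has a unique best arm. Let $\Delta_0>0$ be a known lower bound on the nonzero differences among the numbers $\mu_i(\theta)$. Let $j_0$ be the least $j$ that satisfies (3) and $\varepsilon^j\le\Delta_0/4$.

We run *Sieve* on the first $j_0$ tasks, and then the *mUCB* rule of Azar et al. on the estimates. If arm $i$ has been pulled $T$ times in the current task before step $t$, let $\varepsilon_{i,t}=\sqrt{\Lambda/(2T)}$ with $\Lambda=\ln(2mnJ/\delta)$. A model is *compatible* if, on every arm already pulled, its estimated mean is within $\varepsilon_{i,t}+\Delta_0/4$ of the empirical mean. The rule selects the compatible model with the largest estimated optimal value and pulls its estimated best arm.

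For a task $\bar\theta^j$, let $\Theta^j_{+,i}=\{\theta:\ i_*(\theta)=i,\ \mu_*(\theta)\ge\mu_*(\bar\theta^j)\}$. Let $\mathcal A^j_+$ be the set of suboptimal arms $i$ for which $\Theta^j_{+,i}$ is nonempty.

**Theorem 4.** *If $n\ge L$, then with probability at least $1-2\delta$,*
$$\mathcal R_J\le nj_0+\sum_{j=j_0+1}^{J}\ \sum_{i\in\mathcal A^j_+}\Delta_i(\bar\theta^j)\left(1+\frac{8\Lambda}{\min_{\theta\in\Theta^j_{+,i}}\Gamma_i(\theta,\bar\theta^j)^2}\right).$$

**Remark (comparison to *tUCB*).** The inner sum has the form of the bound for *mUCB* with known models. The bound of Azar et al. for their transfer algorithm *tUCB* contains a term $JK$ and requires $n\ge3K$. Here $K$ enters only through $j_0$, which does not depend on $J$, and $n$ may be much smaller than $K$.

## 5 Conclusions and Open Questions

A separated set of bandit models can be learned from episodes much shorter than both the number of arms and the number of models, with no condition on the rank of the means. Two questions remain.

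*Optimality of the number of tasks.* We do not know whether $m^{O(\log\log m)}$ can be replaced by a polynomial at polylogarithmic episode length. This factor enters only through Thm. 1, so an improvement there would carry over to Thms. 2 and 4.

*Optimality of the episode length.* Thms. 2 and 3 differ by logarithmic factors. The lower bound leaves open that $O(\log m/\gamma^2)$ pulls per task suffice.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $\lambda$, $R$ | $\log_2m$; number of rounds of the expansion |
| $q_k$ | $\max\{m^{2^{-k}},\lambda\}$, the parameter of round $k$ |
| $N$ | $m^{9R}$, the weight of an isolating probe |
| $h$, $b$ | Resolutions of the isolating probes and of the boxes |
| $\tau_u$, $D$ | Random threshold of arm $u$; its largest value |
| $\eta$ | Error probability of a window |
| $\alpha$, $H$ | Detection level; depth of the search |
| $\langle f\rangle$ | Mean of the probe $f$ under $\rho$ |

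## B Proofs of Section 3

Fix $y\in Y$. For each other $x\in Y$ choose an arm $u$ with $|x_u-y_u|\ge\gamma/2$. Let $W_0$ be the set of chosen arms, so $|W_0|\le m-1$.

For $u\in W_0$ let $d_u(x)=\lfloor|x_u-y_u|/h\rfloor$. Draw independent integer thresholds $\tau_u$ with
$$\mathbb P(\tau_u\le t)=2^{t-D}\qquad\text{for all integers }t\le D.$$
Arm $u$ **touches** $x$ if $d_u(x)\ge\tau_u$, and it **hits** $x$ if $d_u(x)>\tau_u$. Functions $s_u:Y\to[0,1]$ are **admissible** if $s_u(x)=0$ whenever $u$ does not touch $x$, and $s_u(x)=1$ whenever $u$ hits $x$. Their remaining values are arbitrary. We write
$$s_S=\prod_{u\in S}s_u,\qquad P(W)=\prod_{u\in W}(1-s_u).$$

**Scanners.** Fix $q>1$ and $W\subseteq W_0$. A *scanner* starts at a position $a$, holding a subset of $Y$. It visits the arms $u\in W_0$ with $u>a$ in increasing order. Suppose it holds $X$ on arriving at $u$. If $u\in W$ and $u$ touches more than $|X|/q$ points of $X$, the scanner **keeps** $u$ and deletes from $X$ the points that $u$ hits. Otherwise it does nothing.

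We attach a scanner to every increasing sequence $S$ in $W_0$.

- The scanner of the empty sequence starts at position 0 with $X^\emptyset=Y$.
- Let $Su$ be $S$ followed by a larger arm $u$. Its scanner starts at position $u$ with the set $X^{Su}$ of points that the scanner of $S$ holds on arriving at $u$ and that $u$ touches.

Let $A(S)=A_{q,W}(S)$ be the set of arms kept by the scanners of all prefixes of $S$, including $\emptyset$ and $S$ itself.

**Lemma 1.** *For every value of the thresholds, there is a family $\mathcal S$ of increasing sequences in $W$, each of length at most $\log m/\log q$, such that for all admissible functions,*
$$P(W)=\sum_{S\in\mathcal S}(-1)^{|S|}\,s_S\,P(A(S))\qquad\text{on }Y.$$

We apply Lem. 1 in $R$ rounds. Let $r_k=\lfloor\log m/\log q_k\rfloor$. Given increasing sequences $S_1,\dots,S_R$ in $W_0$ with $|S_k|\le r_k$, define $W_k=A_{q_k,W_{k-1}}(S_k)$. Since $r_k\le\min\{2^k,\lambda\}$ and $2^R<2\lambda$, we have $\sum_kr_k\le4\lambda$.

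**Lemma 2.** *With probability at least $3/4$, we have $|W_k|\le30q_k\lambda^2$ simultaneously for all $1\le k\le R$ and all such sequences.*

*Proof of Lem. 1.* Let $a$ be the last element of $S$, or $0$ if $S$ is empty. Define
$$U(S)=\{u\in W\setminus A(S):u>a\},\qquad F_S=s_S\,P(A(S))\,P(U(S)).$$
Then $F_\emptyset=P(W)$. For any set $U$ of arms, telescoping gives
$$P(U)=1-\sum_{u\in U}s_u\,P(U_{>u}),$$
where $U_{>u}$ denotes the elements of $U$ larger than $u$. For $u\in U(S)$ we have $A(S)\subseteq A(Su)\subseteq A(S)\cup W_{>u}$. Hence
$$A(S)\sqcup U(S)_{>u}=A(S)\cup W_{>u}=A(Su)\sqcup U(Su),$$
and therefore
$$F_S=s_S\,P(A(S))-\sum_{u\in U(S)}F_{Su}.\tag{4}$$

Next we show by induction on $|S|$ that $s_SP(A(S))$ vanishes on $Y\setminus X^S$. This is vacuous for the empty sequence. If $x\notin X^{Su}$, one of three cases holds.

- $x\notin X^S$. Then $s_SP(A(S))$ vanishes at $x$ by induction.
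- The scanner of $S$ deleted $x$. Then an arm of $A(S)$ hits $x$, so $P(A(S))$ vanishes at $x$.
- Arm $u$ does not touch $x$. Then $s_u(x)=0$.

In each case $s_{Su}P(A(Su))$ vanishes at $x$.

Finally, an arm $u\in U(S)$ lies in $W$ and was not kept by the scanner of $S$, so $|X^{Su}|\le|X^S|/q$. Expand $F_\emptyset$ repeatedly by (4). Every sequence $S$ that arises has $|X^S|\le mq^{-|S|}$, so $F_S=0$ once $|S|>\log m/\log q$. The shorter sequences that arise form $\mathcal S$. They depend on the thresholds but not on the functions $s_u$. ∎

*Proof of Lem. 2.* Fix $S_1,\dots,S_R$ and reveal the thresholds in increasing order of the arms. Call an event *predictable at $u$* if it equals $\{\tau_u\le t\}$ for some $t\in\mathbb Z\cup\{-\infty\}$, $t\le D$, determined by $(\tau_v)_{v<u}$. Finite unions and intersections of such events are predictable at $u$.

The set $X$ that any scanner holds on arriving at $u$ is determined by $(\tau_v)_{v<u}$, by induction on $u$. If $X\neq\emptyset$, let $t'$ be the largest integer such that more than $|X|/q$ points of $X$ have $d_u\ge t'$. Otherwise let $t'=-\infty$. A scanner of round $k$ that visits $u$ keeps it exactly when $u\in W_{k-1}$ and $\tau_u\le t'$. The event $\{u\in W_k\}$ is a union of such events. By induction on $k$, all these events are predictable at $u$.

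Consider one scanner, with parameter $q\ge\lambda$. It keeps $u$ exactly when $\tau_u\le t$, for some $t\le\min\{t',D\}$ determined by the past. Call $u$ a *success* if $\tau_u<t$. A success hits every point with $d_u\ge t'$, so it deletes more than a fraction $1/q$ of $X$. The number $z$ of successes therefore satisfies
$$z\le1+q\ln m\le q\lambda,$$
where we used $q\lambda\ge4$.

Given the past, the events $\{\tau_u=t\}$ and $\{\tau_u<t\}$ have equal probability. Assign to $u$ the factor $4/3$ on the first event, $2/3$ on the second, and $1$ otherwise. Each factor has conditional mean one. If $\kappa$ is the number of arms kept, this gives $\mathbb E[(4/3)^\kappa2^{-z}]=1$. By Markov's inequality,
$$\mathbb P(\kappa\ge20q\lambda)\le2^{q\lambda}(3/4)^{20q\lambda}\le2^{-7\lambda^2}.$$

A scanner of round $k$ is specified by $S_1,\dots,S_{k-1}$ and one sequence of length at most $r_k$. So there are at most $R\,m^{4\lambda}=R\,2^{4\lambda^2}$ scanners over all choices of sequences. With probability at least $3/4$, every scanner of every round $k$ keeps at most $20q_k\lambda$ arms. Each $W_k$ is the union of the arms kept by at most $r_k+1\le3\lambda/2$ scanners. ∎

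*Proof of Thm. 1.* Since $\mathbb P(\tau_u\le0)\le1/(4m)$, with probability at least $1/2$ all thresholds are positive and the conclusion of Lem. 2 holds. Fix such thresholds.

No arm touches $y$. Every other $x\in Y$ has an arm with $d_u(x)\ge D+1$, and this arm hits $x$. Thus $P(W_0)$ is the indicator of $y$ on $Y$. Applying Lem. 1 with $q_1,\dots,q_R$ in turn gives, for all admissible functions,
$$\mathbf 1\{x=y\}=\sum\pm\ s_{S_1}(x)\cdots s_{S_R}(x)\,P(W_R)(x),\qquad x\in Y.\tag{5}$$

We have $q_{k-1}\le q_k^2$ and $2\le\lambda\le q_k$, so $|W_{k-1}|+1\le32q_k^2\lambda^2\le q_k^9$. For $k=1$ this follows from $|W_0|<m\le q_1^2$. Round $k$ therefore multiplies the number of terms by at most
$$(|W_{k-1}|+1)^{r_k}\le m^9.$$
So (5) has at most $N$ terms. Each has at most $4\lambda+30q_R\lambda^2\le32q_R\lambda^2\le N$ factors.

Define $g_y$ by replacing $s_u$ in (5) with the probe
$$\tilde s_u=1-\omega_{u,I_u,h/2},\qquad I_u=\big[y_u-(\tau_u+\tfrac14)h,\ y_u+(\tau_u+\tfrac14)h\big].$$
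Both $\tilde s_u$ and $1-\tilde s_u$ have weight one, because a window returns a bit. Hence $g_y$ has weight $N$ and length $O(q_R\lambda^2h^{-2}\log(2/\eta))$, as claimed.

Let $x\in Y$ and $\|x'-x\|_\infty\le h/4$. If $u$ does not touch $x$, then $x'_u\in I_u$. If $u$ hits $x$, then $\mathrm{dist}(x'_u,I_u)\ge h/2$. By (2), the numbers $\tilde s_u(x')$ are within $\eta$ of admissible values $s_u(x)$. Each term of (5) thus changes by at most $N\eta$, and the total error is at most $N^2\eta$.

To construct $g_y$, draw the thresholds and carry out the expansion. Restart if a threshold is nonpositive or a set $W_k$ exceeds the bound of Lem. 2. Each attempt takes time polynomial in $N$ and $K$, and succeeds with probability at least $1/2$. ∎

*Proof of Cor. 1.* Take $\gamma=1$ and $R=\lceil\log_2\lambda\rceil$, so that $q_R=\lambda$. The functions $s_u(x)=\mathbf 1\{x_u\ne y_u\}$ are admissible. So (5) is a signed sum of $m^{O(\log\log m)}$ conjunctions, each of at most $w=32\lambda^3$ literals.

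Process the literals of one conjunction in order, maintaining the set $X$ of points of $Y$ that satisfy the literals retained so far. If the next literal $\ell$ holds on at most half of $X$, retain it. Otherwise write $\ell=1-\bar\ell$ and branch, retaining nothing in one branch and $\bar\ell$ in the other. Discard a branch when $X$ becomes empty.

Every retained literal at least halves $X$, so each surviving term has at most $\lambda$ literals. A term is determined by the positions at which a literal was retained, so there are at most $(w+1)^\lambda=m^{O(\log\log m)}$ terms. Expanding them into monomials costs a further factor $2^\lambda=m$. ∎

## C Sample Complexity Analysis of *Sieve*

The proof has three steps. We show **(i)** that the detectors separate missing models from found ones, **(ii)** that each search finds a new model, and **(iii)** that the refinement attains the rate $j^{-1/2}$.

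Call $Y$ **valid** if its points are within sup-distance $h/4$ of distinct models. These models are *found*, and the others are *missing*. A valid list is $\gamma/2$-separated, so Thm. 1 applies to it with error
$$\xi:=N^2\eta\le\alpha/4\le m^{-3}.$$

**Lemma 3.** *Let $Y$ be valid. Every detector is a nonnegative probe of weight $N^3$, and is at most $\xi$ at every found model. At every missing model, some detector is at least $1/(8m^2)$.*

*Proof.* Nonnegativity is clear, and the weights are at most $(1+mN)^2\le N^3$.

Let $x$ be the found model near $y'\in Y$. Then $\Phi_0(x)\le(m\xi)^2\le\xi$. For $y\ne y'$ we have $\Phi_{y,u}(x)\le\xi^2$. Finally $\Phi_{y',u}(x)\le(1+\xi)^2\eta\le\xi$ by (2).

Let $x$ be missing. If $\Phi_0(x)\ge1/4$ we are done. Otherwise $\sum_yg_y(x)>1/2$, so $g_y(x)>1/(2m)$ for some $y$. By Assumption 1, some arm $u$ has $|x_u-y_u|\ge\gamma-h/4\ge3\gamma/4$. Then (2) gives $\Phi_{y,u}(x)\ge(1-\eta)/(4m^2)$. ∎

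**Lemma 4.** *Suppose that step 1 starts with a valid list and that all estimates are accurate to $\alpha/8$. If no model is missing, discovery ends at the root. Otherwise, after processing fewer than $2m$ boxes, each with fewer than $H$ constraints, the algorithm adds a point within $h/4$ of a missing model.*

*Proof.* If no model is missing, every estimate at the root is at most $\xi+\alpha/8<\alpha$.

Now let $Q$ have fewer than $H$ constraints and contain a missing model. At that model $\omega_Q\ge1-H\eta\ge1/2$. By Lem. 3, some detector has
$$\langle\Phi\,\omega_Q\rangle\ge\frac{\rho_{\min}}{16m^2}=4m\alpha.$$
Hence discovery does not end, and the detector fixed in step 2 has $\langle\Phi\,\omega_Q\rangle\ge4m\alpha-\alpha/4\ge2m\alpha$. Some model $x^*$ therefore satisfies
$$\rho(x^*)\,\Phi(x^*)\,\omega_Q(x^*)\ge2\alpha.$$
This model is missing, because a found model contributes at most $\xi$.

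The marks have two properties.

(a) *For every arm $u$, the cell $I$ containing $x^*_u$ is marked.* All models contribute nonnegatively, so $\langle\Phi\,\omega_{Q\wedge(u,I)}\rangle\ge2\alpha(1-\eta)\ge\alpha$.

(b) *If $(u,I)$ is marked, then $(Q\wedge(u,I))^+$ contains a missing model.* Otherwise, by (2), the function $\Phi\,\omega_{Q\wedge(u,I)}$ is at most $N^3\eta=\alpha/4$ at every missing model. It is at most $\xi\le\alpha/4$ at every found model. Its estimate is then at most $3\alpha/8<\alpha/2$.

If step 4 adds a point $y$, then (a) gives $\|y-x^*\|_\infty\le(2H+2)b=h/4$. If it enqueues two boxes, each contains a missing model by (b), and the argument applies to them in turn.

Suppose that no box of depth less than $H$ adds a point. Then there are $2^H>m$ boxes of depth $H$, each containing a model. Any two of them descend from cells of one arm that were more than $2Hb$ apart. Each of these cells has since been widened by $b$ at most $H$ times, so the two boxes are disjoint. This contradicts $|\Theta|\le m$. A point is therefore added within the first $2^H-1<2m$ boxes. ∎

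**Lemma 5.** *Let $Y$ be valid with no model missing. If every matrix in step 5 has operator-norm error at most $e\le\rho_{\min}/8$, then every output vector is within $120e/\rho_{\min}$ of its model in sup-norm.*

*Proof.* The matrix with columns $g(\mu(\theta))$ is entrywise within $\xi$ of the identity, after reordering. Its smallest singular value is thus at least $1-m\xi\ge1/2$, and $M[1]\succeq(\rho_{\min}/4)I$. For $v\neq0$, define the probability vector
$$\nu_v(\theta)\ \propto\ \rho(\theta)\,\big(v^{\mathsf T}g(\mu(\theta))\big)^2,\qquad\text{so that}\qquad\frac{v^{\mathsf T}M[f]v}{v^{\mathsf T}M[1]v}=\sum_\theta\nu_v(\theta)f(\mu(\theta)).$$

Put $e'=4e/\rho_{\min}\le1/2$. Every $f$ in step 5 satisfies $|f|\le2$ at the models. So the empirical quotient has the form $(p+e_1)/(1+e_2)$, where $p$ is the true quotient, $|p|\le2$ and $|e_1|,|e_2|\le e'$. It is within $6e'$ of $p$, uniformly in $v$.

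Let $\theta$ be the model near $y$. The vectors $g(\mu(\theta'))$ are linearly independent, so for some $v$ the distribution $\nu_v$ is the point mass at $\theta$. The maximizer $v$ in step 6 therefore satisfies
$$\sum_{\theta'}\nu_v(\theta')\,g_y(\mu(\theta'))\ge g_y(\mu(\theta))-12e'.$$
Since $g_y(\mu(\theta))-g_y(\mu(\theta'))\ge1/2$ for $\theta'\neq\theta$, we get $1-\nu_v(\theta)\le24e'$. The $i$-th output coordinate is thus within $24e'+6e'$ of $\mu_i(\theta)$. ∎

*Proof of Thm. 2.* We let the algorithm stop with an arbitrary output if a step is undefined, if $Y$ violates the hypotheses of Thm. 1, or if a search exceeds the bounds of Lem. 4. By induction with Lem. 4, none of this happens in discovery while the estimates are accurate.

Discovery makes at most $m+1$ searches, each of fewer than $2m$ boxes. Each box needs at most $1+mK+K\lceil1/b\rceil$ estimates, and $1/b=O(\lambda^2/\gamma)$. The total is at most $E=m^{O(1)}K/\gamma$ estimates. Give each of them $\lceil128N^6\alpha^{-2}\ln(4E/\delta)\rceil$ fresh tasks. Conditionally on the past, each is accurate to $\alpha/8$ except with probability $\delta/(2E)$. With probability $1-\delta/2$, discovery therefore ends with a valid list and no model missing. For $C$ large, (3) ensures that it uses at most $j/2$ tasks.

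The refinement estimates at most $3m^3K$ entries, each the mean of a probe of weight $N^3$. With probability $1-\delta/2$, all the matrices have operator-norm error
$$e=O\Big(mN^3\sqrt{m^3K\log(mK/\delta)/j}\Big).$$
For $C$ large, (3) gives $e\le\rho_{\min}/8$, and Lem. 5 gives the bound $\varepsilon^j$.

A task runs at most three probes of Thm. 1, at most $H$ windows of resolution $b$, and either one window of resolution $\gamma/2$ or one further pull. Its length is
$$O\big((q_R\lambda^4+\lambda^5)\,\gamma^{-2}\log(2/\eta)\big).$$
Since $q_R\ge\lambda$ and $\log(2/\eta)=O(\log(m^R/\rho_{\min}))$, this is at most $L$.

Apart from averaging, the computation consists of $O(m^2)$ calls to Thm. 1 and at most $m$ generalized eigenvalue problems of order at most $m$. By (3), its expected cost is polynomial in $j$ and $L$. ∎

## D Proofs of Sections 4.3 and 4.4

*Proof of Thm. 3.* Let $d$ be a large multiple of 20 and let $m=2^{d/2}$. The binary entropy of $1/10$ is below $1/2$. So the Gilbert–Varshamov bound gives a linear code $V\subset\mathbb F_2^d$ of dimension $d/2$ and minimum distance at least $d/10$.

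Identify $\mathbb F_2^d$ with $\{\pm1\}^d$. To a sign vector $\sigma$ attach the Bernoulli model with mean $(1+\gamma\sigma_i)/2$ on arm $i\le d$, and mean $1/2$ on the other arms. Let $\Theta_0$ and $\Theta_1$ correspond to two distinct cosets of $V^\perp$. Their union is $\gamma$-separated, so a learner as in the statement distinguishes them with probability at least $2/3$.

Fix any policy for one episode. Let $\mathbb U$ be the law of the trajectory when $\sigma$ is uniform on the whole cube. Under $\mathbb U$ the posterior of $\sigma$ is a product distribution, with means $a_1,\dots,a_d$. The uniform distribution on a coset has density $1+\sum_{w\in V\setminus\{0\}}\pm\prod_{i\in w}\sigma_i$ relative to the cube, where we identify $w$ with its support. Conditioning on the trajectory shows that the trajectory laws under $\Theta_0$ and $\Theta_1$ are at total variation distance at most
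$$\sum_{w\in V\setminus\{0\}}\mathbb E_{\mathbb U}\prod_{i\in w}|a_i|.\tag{6}$$

Generate the rewards of each arm in advance. Let $a_i(k)$ be the posterior mean of $\sigma_i$ given the first $k$ rewards of arm $i$. Put $n_0=\lfloor20n/d\rfloor$ and $Z_i=\max_{k\le n_0}|a_i(k)|$. When $\sigma$ is uniform on the cube, the $Z_i$ are independent.

The mutual information between $\sigma_i$ and $n_0$ rewards is at most $n_0\gamma^2$. Pinsker's inequality then gives $\mathbb E\,a_i(n_0)^2\le2n_0\gamma^2$, and Doob's maximal inequality gives
$$\mathbb E Z_i^2\le8n_0\gamma^2\le80\beta.$$

At most $d/20$ arms are pulled more than $n_0$ times. So every nonzero $w\in V$ contains $d/20$ arms with $|a_i|\le Z_i$. Summing over the at most $2^d$ choices of these arms, and over $w$, bounds (6) by
$$2^{d/2}\,2^d\,(80\beta)^{d/40}=m^{3-\frac1{20}\log_2\frac1{80\beta}}.$$
This holds for every policy. Coupling the episodes one at a time multiplies the bound by at most $j$. Distinguishing the two sets requires total variation at least $1/3$, and the claim follows. ∎

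*Proof of Thm. 4.* The first $j_0$ tasks cost at most $nj_0$. With probability $1-\delta$, all estimated means are within $\Delta_0/4$ of the truth, so the estimated best arm of every model is correct.

At most $m$ distinct arms are pulled afterwards. Apply Hoeffding's inequality with a union bound over tasks, these arms and sample sizes. With probability $1-\delta$, every empirical mean is within $\varepsilon_{i,t}$ of its true value.

On these events the true model $\bar\theta^j$ is always compatible. A selected model $\theta$ thus has $\mu_*(\theta)\ge\mu_*(\bar\theta^j)-\Delta_0/2$. By the definition of $\Delta_0$, this forces $\mu_*(\theta)\ge\mu_*(\bar\theta^j)$.

Suppose that the pulled arm $i=i_*(\theta)$ is suboptimal. Then $\theta\in\Theta^j_{+,i}$, and $\Gamma:=\Gamma_i(\theta,\bar\theta^j)\ge\Delta_i(\bar\theta^j)\ge\Delta_0$. If $i$ has been pulled before, compatibility gives $\Gamma\le\Delta_0/2+2\varepsilon_{i,t}$, so $\varepsilon_{i,t}\ge\Gamma/4$. The number of earlier pulls of $i$ in this task is therefore at most $8\Lambda/\Gamma^2$. Summing over arms and tasks proves the bound. ∎

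## E Related Work

**Latent bandits.** Kwon et al. (2022) is the closest work. Without separation they learn a near-optimal policy from $\mathrm{poly}(K)+\mathrm{poly}(m,n)^{\min(m,n)}$ episodes, and they recover the parameters when $n\ge2m-1$. Their polynomial guarantee uses maximum likelihood, episodes of length $\widetilde O(m^2/\gamma^2)$, and a separation condition that coincides with ours for Bernoulli rewards.

**Mixture estimation.** For general mixtures observed through short groups of samples, exponential dependence on $m$ is unavoidable (Rabani et al., 2014). Gordon et al. (2023) identify mixtures of product distributions from $2m-1$ separated coordinates, at a cost exponential in $m$. Polynomial algorithms for separated Gaussian mixtures (Li and Liu, 2022; Diakonikolas and Kane, 2024) observe every coordinate of each sample. Our refinement step is a method of moments in the manner of Anandkumar et al. (2014), applied to the probes $g_y$ in place of the rewards.

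**Population recovery and inclusion–exclusion.** The idea of isolating a point by a signed combination of short tests comes from Wigderson and Yehudayoff (2012), whose construction rests on a halving argument like those in Lem. 4 and Cor. 1. Goaoc et al. (2015) shorten inclusion–exclusion formulas for set systems with few Venn regions. For noisy population recovery, Lovett and Zhang (2015) obtain $m^{O(\log\log m)}$ samples and De et al. (2016) obtain polynomially many. Those two works treat binary strings under a known noise channel and place no limit on the coordinates read from a sample. Here the means are arbitrary real numbers and only a few arms can be read. To our knowledge, the repeated square-root reduction in Thm. 1 is new.

**Random thresholds.** Lem. 2 uses a memoryless distribution to charge the cases at a boundary to the cases beyond it. This device is borrowed from low-diameter decompositions (Linial and Saks, 1993; Bartal, 1996).
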